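\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Xs}{\mathcal{X}^*}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\title{Zero-loss Minima Capture SGD via Logarithmic Star-convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) with a constant learning rate often trains neural networks to zero loss. Proofs that the weights converge rely on some regularity near the minimizers, such as convexity, quadratic growth or a star-convex path. We show that no such condition is needed for subanalytic losses, a class that contains the squared loss of networks with analytic or ReLU activations. For every learning rate $\eta<2/L$ and every shuffling of the data, a single iterate with small enough loss in a given compact set forces the whole sequence to converge to a global minimizer at a polynomial rate. Consequently, star-convexity is needed only for finitely many epochs, on average over each epoch, and toward one minimizer. The proof constructs, around any zero-loss point, one potential with respect to which all the losses satisfy a star-convexity inequality. The threshold $2/L$ is sharp, and the result fails for general $C^\infty$ losses.
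\end{abstract}

\section{Introduction}
Overparameterized neural networks can fit all of their training samples, so the individual losses share a global minimizer. The stochastic gradients vanish at such a point, which makes it possible for SGD to converge without any decay of the learning rate. Whether it does converge is a delicate question. The minimizers may form a singular set, the loss may be very flat around this set, and a step on one sample may undo the progress made on the others.

Zhou, Yang, Zhang, Liang and Tarokh \cite{Zhou} proposed an answer in terms of the optimization path. Their main theorem \cite[Theorem 3]{Zhou} states that randomly reshuffled SGD on $L$-smooth losses with $\eta<1/L$ converges to a global minimizer if the sampled loss is star-convex at \emph{every} iterate toward \emph{every} one of its minimizers. This is a strong requirement. In their experiments it is violated in the first epochs on CIFAR10 and in the last epochs on MNIST. Under their weaker epochwise condition, they obtain minimizing subsequences but not convergence.

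In this study, we show that the final phase of training needs no condition on the path at all. It is enough that the losses are subanalytic, which can be read off from the formula defining the network. Around each common minimizer $x^*$, we replace the squared distance by a potential that behaves like $\frac12\norm{x-x^*}^2\log(1/\norm{x-x^*})$ and decreases at every step, whichever sample is drawn.

\subsection{Our Contributions}
We first prove that finitely many nonnegative, locally Lipschitz, subanalytic losses always admit such a potential at a common zero (Theorem~\ref{thm:potential}). We call this property logarithmic star-convexity.

From it we deduce our main result (Theorem~\ref{thm:main}). For $\eta<2/L$, once the training loss falls below a threshold, SGD converges to a global minimizer at a polynomial rate. The threshold and the rate are uniform over all orders of the data. The losses may be nonsmooth, and the minimizers may be non-isolated and arbitrarily degenerate.

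For subanalytic losses, this improves \cite[Theorem 3]{Zhou} in both hypothesis and conclusion (Theorem~\ref{thm:star}). Their iterationwise condition is replaced by the epochwise one, for a single minimizer and finitely many epochs. Random reshuffling is replaced by arbitrary permutations, and the convergence comes with a rate. A counterexample shows that this improvement is false for general $C^\infty$ losses (Proposition~\ref{prop:sharp}).

\subsection{Related Work}
Conditions of star-convex type yield bounds on function values for SGD with independent sampling \cite{Gower} and, together with an averaged Polyak--\L ojasiewicz (PL) inequality, for shuffled SGD \cite{NguyenTran}. For convex losses, recent works obtain explicit rates at learning rates of order $1/L$ \cite{Liu26,ChenZhang,SK}. Linear convergence of random reshuffling is known under interpolation and the PL inequality \cite{Fan}.

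The closest result to Theorem~\ref{thm:main} is due to Liu, Drusvyatskiy, Belkin, Davis and Ma \cite{Aiming}. For a sufficiently smooth objective with quadratic growth, they prove local linear convergence of independently sampled SGD with high probability, for learning rates up to $2/L$. We remove the growth, smoothness and sampling assumptions. The price is a polynomial rate, which is unavoidable in this generality.

Degenerate minima are usually handled through the Kurdyka--\L ojasiewicz inequality. For random reshuffling, this gives convergence of the iterates under \emph{diminishing} learning rates \cite{LMQ}. Lai and Song \cite{LaiSong} use Lipschitz stratifications to prove convergence of the subgradient method with steps of order $1/k$; see also \cite{CS}. We know of no earlier theorem that covers a constant learning rate at general degenerate zero-loss minima of a nonconvex finite sum, even for polynomial losses.

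Our proof uses the Lipschitz stratifications of Mostowski \cite{Mos} and Parusi\'nski \cite{Par88,Par94}, and the selection theorem of Fefferman and Shvartsman \cite{FS}. The idea of controlling an orbit by a Whitney extension whose gradient is tangent to prescribed sets comes from Kirchheim, Kopeck\'a and M\"uller \cite{KKM09,KKM11}, who used it for projections onto subspaces. Lemma~\ref{lem:gradient} below is a stratified version of that idea. The logarithmic potential is the new ingredient.

\section{Problem Setup and Preliminaries}
We consider the finite-sum problem
\begin{align}
\min_{x\in\R^d} f(x):=\frac1n\sum_{i=1}^n \ell_i(x), \tag{P}
\end{align}
where each $\ell_i:\R^d\to[0,\infty)$ is locally Lipschitz. Its Clarke subdifferential $\partial\ell_i(x)$ is the convex hull of all limits of gradients at points of differentiability tending to $x$. For a $C^1$ loss it equals $\{\nabla\ell_i(x)\}$.

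\begin{assum}\label{as:basic}
There are an open convex set $U\subseteq\R^d$ and $L>0$ such that:
\begin{enumerate}[leftmargin=*,nosep]
\item $\norm{g}^2\le 2L\,\ell_i(x)$ for all $i$, $x\in U$ and $g\in\partial\ell_i(x)$;
\item the set $\Xs:=\{x\in U: f(x)=0\}$ is non-empty.
\end{enumerate}
\end{assum}

Nonnegative losses with $L$-Lipschitz gradients satisfy item 1 with $U=\R^d$, so the setting of \cite{Zhou} is included. Item 1 is equivalent to $\sqrt{2\ell_i}$ being $\sqrt L$-Lipschitz on $U$ (differentiate $\sqrt{2\ell_i+t}$ and let $t\downarrow0$). Hence it holds for the squared loss $\frac12\norm{F_i(x)-y_i}^2$ whenever the network output $F_i$ is $\sqrt L$-Lipschitz in the weights on $U$. It also implies
\begin{align}
\ell_i(x)\le \tfrac L2\dist(x,\Xs)^2,\qquad \norm g\le L\dist(x,\Xs)\qquad (x\in U,\ g\in\partial\ell_i(x)). \label{eq:basic}
\end{align}

\begin{assum}\label{as:sub}
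Each $\ell_i$ is subanalytic. That is, its graph is locally the projection of a bounded set that is locally described by finitely many analytic equations and inequalities.
\end{assum}

Continuous subanalytic functions include the analytic and the continuous semialgebraic functions, and are closed under sums, products, maxima and composition \cite{BM}. Thus the squared loss of a feedforward network with ReLU, sigmoid, tanh or GELU activations satisfies Assumption~\ref{as:sub}, for any data, width and depth.

An \emph{SGD path} is a sequence satisfying
\begin{align*}
(\text{SGD})\quad x_{k+1}=x_k-\eta g_k,\qquad g_k\in\partial\ell_{\xi_k}(x_k),
\end{align*}
where in each epoch $B=0,1,\dots$ the indices $\xi_{nB},\dots,\xi_{nB+n-1}$ form a permutation of $1,\dots,n$. The permutations may be random, fixed or adversarial. We write
\[
S_B:=\sum_{k=nB}^{nB+n-1}\ell_{\xi_k}(x_k),\qquad \omega(t):=t\log(1/t),\quad \omega(0):=0,
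\]
and $\Ball(x,r)$ denotes an open Euclidean ball.

\section{Star-convexity near a Global Minimum}
\subsection{A Motivating Example}
Take the two losses $\ell_\pm(a,b)=\frac12(b\pm a^2)^2$ on $\R^2$. Their average $\frac12(b^2+a^4)$ has neither quadratic growth nor the PL property at its minimizer $0$. Star-convexity also fails, because $\inner{\nabla\ell_-}{(a,b)}=(b-a^2)(b-2a^2)$ is negative for $a^2<b<2a^2$. However, a weighted radial field gives the identity $\inner{\nabla\ell_\pm}{(a,2b)}=4\ell_\pm$.

The losses $\frac12(a\pm b^2)^2$ call for the opposite weights, so in general the weights should vary with the point. The field $(a\log\frac1{|a|},\,b\log\frac1{|b|})$ has the correct ratio of weights along both $|b|=a^2$ and $|a|=b^2$. This suggests looking for a potential with logarithmic weights.

\subsection{Logarithmic Star-convexity}
Ordinary star-convexity at a zero $x^*$ reads $\inner{\nabla V(x)}{\nabla \ell_i(x)}\ge\ell_i(x)$ with $V(x)=\frac12\norm{x-x^*}^2$. We change the potential $V$.

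\begin{definition}[Logarithmic star-convexity]\label{def:log}
The losses are logarithmically star-convex at $x^*\in\Xs$ if there are a ball $\Ball(x^*,r_0)$, a function $V\in C^1(\R^d)$ and a constant $C$ such that, for all $x,y$ in the ball, all $i$ and all $g\in\partial\ell_i(x)$,
\begin{gather}
\big|V(x)-\tfrac14\omega(\norm{x-x^*}^2)\big|\le C\norm{x-x^*}^2, \label{eq:V1}\\
\big|\inner{\nabla V(x)}{g}-\omega(\ell_i(x))\big|\le C\ell_i(x), \label{eq:V2}\\
V(y)\le V(x)+\inner{\nabla V(x)}{y-x}+\tfrac14\omega(\norm{y-x}^2)+C\norm{y-x}^2. \label{eq:V3}
\end{gather}
\end{definition}

The same $V$ has to serve all $n$ losses. Our first result says that it always exists.

\begin{thm}[Existence of a common potential]\label{thm:potential}
Under Assumptions \ref{as:basic} and \ref{as:sub}, the losses are logarithmically star-convex at every $x^*\in\Xs$.
\end{thm}

The proof stratifies the graphs of the losses and has three steps: 1) sum smoothed squared distances to the strata over all scales, which produces the logarithm; 2) show that the gradient of this sum becomes tangent to every stratum after adding a Lipschitz vector field; 3) show that this correction can be taken to be a gradient.

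\subsection*{Discussion}
Inserting $y=x-\eta g$ into \eqref{eq:V3}, and using \eqref{eq:V2} and $\norm g^2\le2L\ell_i(x)$, we obtain near $x^*$
\begin{align}
V(x-\eta g)\le V(x)-\eta\Big(1-\frac{\eta L}{2}\Big)\ell_i(x)\log\frac1{\ell_i(x)}+C'\ell_i(x). \label{eq:onestep}
\end{align}
The geometry of the problem enters only through $C'$, which may be very large. The logarithm dominates this constant when the loss is small. This is why the admissible learning rates depend neither on $n$ nor on the type of singularity.

\section{Convergence to a Global Minimizer}
\subsection{Capture by Zero-loss Minima}

\begin{thm}[Convergence to global minimizer]\label{thm:main}
Let Assumptions \ref{as:basic} and \ref{as:sub} hold, let $0<\eta<2/L$, and let $K\subset U$ be compact. There are $\epsilon_0,\alpha,C>0$ with the following property. If an SGD path satisfies $x_{k_0}\in K$ and $f(x_{k_0})\le\epsilon_0$ for some $k_0$, then it converges to a point $x_\infty\in\Xs$, and for all $k>k_0$,
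\begin{align*}
x_k\in U,\qquad \norm{x_k-x_{k_0}}\le Cf(x_{k_0})^{\alpha},\qquad \norm{x_k-x_\infty}\le C(k-k_0)^{-\alpha}.
\end{align*}
The constants do not depend on the initial point, the permutations or the choice of subgradients.
\end{thm}

Boundedness of the path is a conclusion here. Taking $K$ to be a small closed ball around a limit point and using \eqref{eq:basic}, we obtain an exact criterion for convergence.

\begin{coro}[Criterion and vanishing variance]
Let Assumptions \ref{as:basic} and \ref{as:sub} hold and let $0<\eta<2/L$. An SGD path converges to a point of $\Xs$ if and only if it has a limit point in $\Xs$. In that case, $f(x_k)$ and $\max_i\max_{g\in\partial\ell_i(x_k)}\norm g^2$ are $O(k^{-2\alpha})$ for some $\alpha>0$.
\end{coro}

\subsection{Finitely Many Star-convex Epochs}
Following \cite[Definition 1]{Zhou}, we call epoch $B$ \emph{star-convex toward} $x^*\in\Xs$ if
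\begin{align}
S_B\le\sum_{k=nB}^{nB+n-1}\inner{g_k}{x_k-x^*}. \label{eq:epoch}
\end{align}
The hypothesis of \cite[Theorem 3]{Zhou} implies \eqref{eq:epoch} for all $B$ and all $x^*\in\Xs$. Much less is sufficient.

\begin{thm}[Finite star-convex window]\label{thm:star}
Let Assumptions \ref{as:basic} and \ref{as:sub} hold and let $0<\eta<1/L$. Let $K\subset U$ be a closed ball of radius $D>0$ centered at $x^*\in\Xs$, take $\epsilon_0,\alpha$ from Theorem~\ref{thm:main}, and put
\[
B_0:=\Big\lceil\frac{2nD^2}{\eta(1-\eta L)\epsilon_0}\Big\rceil .
\]
Suppose that a block of $B_0$ consecutive epochs starts in $K$ and stays in $U$, and that each of these epochs is star-convex toward $x^*$. Then the path converges to some $x_\infty\in\Xs$, and $\norm{x_k-x_\infty}=O(k^{-\alpha})$.
\end{thm}

In the setting of \cite{Zhou} we have $U=\R^d$, so the conditions involving $U$ are vacuous. Nothing is assumed before or after the block. In particular, star-convexity may fail both early and late in training.

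\subsection*{Discussion}
Theorem~\ref{thm:main} also applies to feasibility problems. Let $Y_1,\dots,Y_n\subseteq\R^d$ be closed subanalytic sets with a common point. The losses $\ell_i=\frac12\dist(\cdot,Y_i)^2$ satisfy both assumptions with $L=1$ and $U=\R^d$, and $x-y\in\partial\ell_i(x)$ for every point $y\in Y_i$ nearest to $x$. Taking $\eta=1$ gives the following.

\begin{coro}[Cyclic projections]
Cyclic projections onto finitely many closed subanalytic sets, started sufficiently close to a common point, converge to a common point at a polynomial rate.
\end{coro}

Earlier results without transversality treat convex semialgebraic sets \cite{BLY}, two subanalytic sets one of which satisfies a regularity condition \cite{NR}, or subsequential convergence for two semialgebraic sets \cite{DIL}.

Our results have two limitations. First, the constants $\epsilon_0,\alpha,C$ depend on the losses and are not explicit, so they do not replace the explicit rates available under convexity or quadratic growth. Second, the zero loss must be attained, which excludes the cross-entropy loss with hard labels.

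\subsection{Verifying Sharpness}
\begin{prop}[Sharpness]\label{prop:sharp}
\leavevmode
\begin{enumerate}[leftmargin=*,nosep]
\item Theorem~\ref{thm:main} fails for $\eta=2/L$.
\item No single exponent $\alpha>0$ works for all polynomial losses.
\item There is a $C^\infty$ function $\ell:\R^2\to[0,\infty)$ with Lipschitz gradient, bounded zero set and $\ell(0)=0$ such that the following holds for $\ell_1=\dots=\ell_n=\ell$ and every $\eta>0$. From a suitable initial point, every iterate satisfies $\ell(x_k)\le\inner{\nabla\ell(x_k)}{x_k}$ and $f(x_k)\to0$, but the path does not converge.
\end{enumerate}
\end{prop}

By item 3, Assumption~\ref{as:sub} cannot be dropped from Theorem~\ref{thm:main} or Theorem~\ref{thm:star}, even if every epoch is star-convex.

\section{Conclusion}
Subanalytic losses with a common zero are always logarithmically star-convex around it. As a result, SGD with any constant learning rate below $2/L$ and any shuffling converges once its loss is small, and a star-convex path is needed only to reach that stage. Explicit bounds on the threshold and on the exponent for specific architectures remain open.

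\clearpage
\appendix
\begin{center}\Large\textbf{Supplementary Materials}\end{center}

\section{Proof of Theorem \ref{thm:potential}}\label{app:potential}
Fix $x^*\in\Xs$, and put $N=d+1$ and $\ell_0\equiv0$. Let $X\subset\R^N$ be the union of the graphs of $\ell_0,\dots,\ell_n$ over the closure of $\Ball(x^*,r_0)$. We take $r_0$ so small that this closed ball lies in $U$ and $X$ has diameter at most $1$. Then $X$ is a compact subanalytic set of dimension $d$.

\subsection{Results used from the literature}
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item \emph{Lipschitz stratification} (\cite{Par94} and \cite[Theorem 2.6]{NV}, in the form of \cite[Proposition 1.5]{Par88}). There are compact subanalytic sets $\emptyset=X^{-1}\subset X^0\subseteq\dots\subseteq X^d=X$ such that each $M^j:=X^j\setminus X^{j-1}$ is empty or a $j$-dimensional $C^2$ submanifold. Each of the $n+1$ graphs is a union of connected components of the $M^j$, and $(x^*,0)\in X^0$.

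Write $T_x$ for the tangent space of the manifold $M^j$ containing $x$, and call a vector field $v$ \emph{tangent} if $v(x)\in T_x$ on its domain. If $j\ge1$ and $X^{j-1}\subseteq W\subseteq X^j$, then every $\Lambda$-Lipschitz tangent field on $W$ extends to a $C\Lambda$-Lipschitz tangent field on $X$. (The cited property extends the field one skeleton at a time. Its sup-norm term is not needed here, because tangent fields vanish on $X^0\neq\emptyset$.)

\item \emph{Quasiconvex pieces} \cite{Kur}. A bounded subanalytic set is a finite union of sets $A$ such that any $x,y\in A$ are joined by a rectifiable path in $A$ of length at most $C\norm{x-y}$.

\item \emph{Uniform finiteness} \cite[Theorem 3.14]{BM}. The intersection of a fixed compact subanalytic set with a closed ball and an affine subspace has a number of connected components bounded independently of the ball and the subspace.

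\item \emph{Uniformization and normal crossings} \cite[Theorem 0.1 and Section 4]{BM}. Let $Z$ be a compact subanalytic set and $G$ a finite set of polynomials. There are a compact analytic manifold and an analytic map $\Theta$ from it onto $Z$ with the following property. Around each point there are coordinates $u$ in which every $\gamma\circ\Theta$, $\gamma\in G$, is either zero or a monomial $u^\beta$ times a nonvanishing analytic function.

\item \emph{Lipschitz selection} \cite[Theorem 1.1]{FS}. Let non-empty compact convex sets $\mathcal K(a)\subset\R^N$ be given for $a\in X$. If every subset of $X$ with at most $2^N$ points admits a $\Lambda$-Lipschitz selection of $\mathcal K$, then $X$ admits a $C\Lambda$-Lipschitz selection.

\item \emph{Whitney extension} \cite{Whi,Gla}. Let $Z\subset\R^N$, and let $\nu:Z\to\R^N$ be $\Lambda$-Lipschitz with $|\inner{\nu(x)}{y-x}|\le\Lambda\norm{x-y}^2$ for all $x,y\in Z$. Then some $\chi\in C^1(\R^N)$ satisfies $\chi=0$ and $\nabla\chi=\nu$ on $Z$, and $\Lip(\nabla\chi)\le C\Lambda$. Here $C$ depends only on $N$.
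\end{enumerate}

Throughout this appendix, $C$ and the constants in $O(\cdot)$ depend only on the losses and the stratification. They never depend on points or scales.

Let $\delta_j=\dist(\cdot,X^j)$ for $j\ge0$, and $\delta_{-1}\equiv1$. For $y\in M^j$, let $P_y$ be the orthogonal projection onto $T_y$, and put
\[
P_y^\perp=I-P_y,\qquad R_y=\delta_{j-1}(y)\in(0,1],\qquad \Lambda_y=1+\log(1/R_y).
\]
A matrix field is called tangent if its columns are. Apply (T1), column by column, to the field that equals $0$ on $X^{j-1}$ and $P_y$ at $y$. We obtain a tangent matrix field $E_y$ on $X$ with
\begin{align}
E_y(y)=P_y,\qquad \Lip(E_y)\le C/R_y. \label{eq:frame}
\end{align}
For $j=0$ we take $E_y=0$. If $x\in M^j$ too, then $T_x$ and $T_y$ have equal dimension, so
\begin{align}
\norm{P_x-P_y}=\norm{P_x^\perp P_y}=\norm{P_x^\perp(E_y(y)-E_y(x))}\le C\norm{x-y}/R_y. \label{eq:angle}
\end{align}

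\subsection{Step 1: summing over scales}
Put $\lambda_m=e^{-m}$ for $m\ge1$. For $0<\rho\le1$, the number of $m$ with $\lambda_m\ge\rho$ is $\log(1/\rho)+O(1)$.

\begin{lemma}\label{lem:scales}
There are $c_1\in(0,1)$ and smooth functions $H_m$ on $\R^N$ with $\norm{\nabla^kH_m}\le C\lambda_m^{2-k}$ for $0\le k\le3$, such that the following holds. For each $b\in X$ there are numbers $\epsilon_m(b)\ge0$ with $\sum_m\epsilon_m(b)\le C$, and tangent matrix fields $E_{m,b}$ on $X$, satisfying:
\begin{enumerate}[label=(\alph*),nosep]
\item $\Lip(E_{m,b})\le\epsilon_m(b)/\lambda_m$ and $\norm{\nabla^2H_m(b)+E_{m,b}(b)-I}\le\epsilon_m(b)$;
\item $\norm{\nabla^2H_m(b)}\le1+\epsilon_m(b)$;
\item $\norm{\nabla^2H_m(b)-P_b^\perp}\le\epsilon_m(b)$ whenever $\lambda_m\le c_1R_b$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Flatness of the skeleta.} Choose $c_0\in(0,1)$ so that the right side of \eqref{eq:angle} is at most $1/2$ when $\norm{x-y}\le c_0R_y$. Fix $y\in M^j$ and let $\Pi(x)=P_y(x-y)$. The set $\{x\in X^j:\norm{x-y}\le c_0R_y\}$ is a compact subset of $M^j$. At its points, $\norm{P_yv}\ge\norm v/2$ for $v\in T_x$, so $\Pi:M^j\to T_y$ is a local diffeomorphism there. The zeros of $\Pi$ in this compact set form a discrete set $Z_y$, which has at most $C$ elements by (T3).

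Let $6\lambda<c_0R_y$, and let $x\in X^j$ satisfy $\norm{x-y}\le2\lambda$. Every segment in $T_y$ of length at most $2\lambda$ starting at $\Pi(x)$ lifts to a path in $M^j$ starting at $x$. Indeed, a partial lift has length at most $4\lambda$, so it stays within $6\lambda$ of $y$ and can be continued. By \eqref{eq:angle}, the normal coordinate $P_y^\perp(\cdot-y)$ changes by at most $C\lambda^2/R_y$ along the lift.

Now let $\norm{z-y}\le\lambda$. Lifting the segment from $0$ to $\Pi(z)$, starting at $y$, gives
\[
\delta_j(z)\le\norm{P_y^\perp(z-y)}+C\lambda^2/R_y .
\]
Conversely, let $x\in X^j$ be nearest to $z$, so that $\norm{x-y}\le2\lambda$. The lift of the segment from $\Pi(x)$ to $0$ ends at some $y'\in Z_y$ with $\norm{y'-y}\le6\lambda$. Hence
\[
\norm{P_y^\perp(z-y)}\le\delta_j(z)+\norm{y'-y}+C\lambda^2/R_y .
\]
Both $\delta_j(z)$ and $\norm{P_y^\perp(z-y)}$ are at most $\lambda$. Therefore
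\begin{align}
\big|\delta_j(z)^2-\norm{P_y^\perp(z-y)}^2\big|\le C\lambda^2\kappa(y,\lambda),\quad
\kappa(y,\lambda):=\frac{\lambda}{R_y}+\sum_{\substack{y'\in Z_y\\ \norm{y'-y}\le6\lambda}}\frac{\norm{y'-y}}{\lambda}. \label{eq:flat}
\end{align}
Summing at most $C$ geometric series gives
\begin{align}
\sum_{m:\ \lambda_m\le R_y}\kappa(y,\lambda_m)\le C. \label{eq:kappa}
\end{align}

\emph{Definition of $H_m$.} For $z\in\R^N$, set $q_m(z)=\frac12\delta_j(z)^2$, where $j\ge0$ is the least index with $\delta_j(z)\le\lambda_m$. Set $q_m(z)=0$ if there is no such index. Let $H_m$ be the convolution of $q_m$ with a fixed smooth probability density, rescaled to be supported in $\Ball(0,\lambda_m/2)$. The derivative bounds follow from $0\le q_m\le\lambda_m^2/2$.

\emph{Good and bad scales.} Let $c_1=c_0/20$ and fix $b\in X$. Call $m$ \emph{good} if
\[
2\delta_j(b)\le\lambda_m\le c_1\delta_{j-1}(b)\quad\text{for some } j\in\{0,\dots,d\}.
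\]
The intervals $[\delta_j(b),\delta_{j-1}(b))$ partition $[0,1)$, so this $j$ is unique. If $m$ is not good, then $\lambda_m$ lies in $[\delta_j(b),2\delta_j(b))$ or in $(c_1\delta_{j-1}(b),\delta_{j-1}(b))$ for some $j$. There are at most $C$ such $m$. For them we take $E_{m,b}=0$ and let $\epsilon_m(b)$ be a large constant.

For each $j$, fix a point $y_j\in X^j$ nearest to $b$. Let $m$ be good with index $j$, and write $y=y_j$. Then $\delta_{j-1}(y)\ge\delta_{j-1}(b)/2$, so $y\in M^j$ and $6\lambda_m<c_0R_y$. For $z\in\Ball(b,\lambda_m/2)$ we have $\norm{z-y}\le\lambda_m$ and $\delta_{j-1}(z)>\lambda_m$, so $q_m(z)=\frac12\delta_j(z)^2$. Convolving \eqref{eq:flat} with the Hessian of the rescaled density gives
\[
\nabla^2H_m(b)=P_y^\perp+O(\kappa(y,\lambda_m)).
\]
Take $E_{m,b}=E_y$ and $\epsilon_m(b)=C\kappa(y,\lambda_m)$. Then (b) holds, and (a) follows from \eqref{eq:frame}. Summability follows from \eqref{eq:kappa} applied to $y_0,\dots,y_d$. Finally, if $\lambda_m\le c_1R_b$, then $m$ is good with $y=b$, which proves (c).
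\end{proof}

Define $H=\sum_mH_m\in C^1(\R^N)$, which has bounded gradient, and $Q(b,\rho)=\sum_{m:\,\lambda_m\ge\rho}\nabla^2H_m(b)$. For $b\in X$ and $\rho=\norm h\in(0,1]$,
\begin{align}
\nabla H(b+h)-\nabla H(b)&=Q(b,\rho)h+O(\rho), \label{eq:H1}\\
H(b+h)-H(b)-\inner{\nabla H(b)}{h}&=\tfrac12\inner{h}{Q(b,\rho)h}+O(\rho^2). \label{eq:H2}
\end{align}
Indeed, a scale $\lambda_m\ge\rho$ contributes Taylor remainders $O(\rho^2/\lambda_m)$ and $O(\rho^3/\lambda_m)$, respectively. A scale $\lambda_m<\rho$ contributes $O(\lambda_m)$ and $O(\lambda_m\rho)$. All four series are geometric.

\subsection{Step 2: a Lipschitz correction}
\begin{lemma}\label{lem:finite}
On every set $F\subseteq X$ with at most $2^N$ points there is a tangent field $w$ with $\norm w\le C$ and
\[
w(a)-w(b)=(a-b)\log\frac1{\norm{a-b}}+O(\norm{a-b})\qquad\text{for distinct } a,b\in F.
\]
\end{lemma}

\begin{proof}
List $F$ as a point $z=(z^1,\dots,z^s)$ of $A=M^{j_1}\times\dots\times M^{j_s}$. There are finitely many such products, so we may fix one. The manifold $A$ is bounded, subanalytic and open in its closure $\bar A$. Apply (T4) to $\bar A$, with $G$ the set of all coordinates of all the differences $z^p-z^q$. Cover the source manifold by finitely many compact coordinate cubes on which the monomial forms hold.

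On such a cube, the vector field $\zeta=\sum_lu_l\log(1/|u_l|)\,\partial_{u_l}$ is bounded and satisfies $\zeta(u^\beta)=u^\beta\log(1/|u^\beta|)$, where $0\log(1/0)=0$. The nonvanishing factors are bounded above and below and have bounded derivatives. Hence, for $\gamma\in G$ and $\tilde\gamma=\gamma\circ\Theta$,
\[
\zeta(\tilde\gamma)=\tilde\gamma\log(1/|\tilde\gamma|)+O(|\tilde\gamma|).
\]
Choose $u$ in one of the cubes with $\Theta(u)=z$, and set $(w(z^1),\dots,w(z^s))=d\Theta_u(\zeta)$. This vector has norm at most $C$. It is tangent to $A$, because $\Theta$ maps a neighborhood of $u$ into $A$.

Let $t$ be a coordinate of $a-b$, and let $\rho=\norm{a-b}$. Since the functions in $G$ are linear, the same coordinate of $w(a)-w(b)$ is $t\log(1/|t|)+O(|t|)$. This equals $t\log(1/\rho)+O(\rho)$, because $0\le|t|\log(\rho/|t|)\le\rho$.
\end{proof}

\begin{lemma}\label{lem:select}
There is a Lipschitz map $u:X\to\R^N$ such that $\nabla H+u$ is tangent.
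\end{lemma}

\begin{proof}
Let $F\subseteq X$ have at most $2^N$ points. For each $m$, join two points of $F$ if their distance is at most $\lambda_m$, and choose a representative in each connected component of this graph. Let $c_m(a)$ be the representative of $a$, so that $\norm{a-c_m(a)}\le2^N\lambda_m$. Define
\[
v(a)=\sum_m v_m(a),\qquad v_m(a)=E_{m,c_m(a)}(a)\,\big(a-c_m(a)\big)\in T_a .
\]
By Lemma~\ref{lem:scales}(a), the matrices here are bounded. Thus $v_m(a)=O(\lambda_m)$ and $\norm v\le C$.

Let $a,b\in F$ and $\rho=\norm{a-b}>0$. The scales $\lambda_m<\rho$ contribute $O(\rho)$ to $v(a)-v(b)$. If $\lambda_m\ge\rho$, then $a$ and $b$ share a representative $c$. With $E=E_{m,c}$,
\begin{align*}
v_m(a)-v_m(b)&=E(b)(a-b)+(E(a)-E(b))(a-c)\\
&\overset{(i)}{=}(I-\nabla^2H_m(c))(a-b)+O(\rho\,\epsilon_m(c))\\
&\overset{(ii)}{=}(I-\nabla^2H_m(b))(a-b)+O\Big(\rho\Big[\epsilon_m(c)+\frac{\norm{b-c}}{\lambda_m}\Big]\Big),
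\end{align*}
where (i) uses Lemma~\ref{lem:scales}(a) and (ii) uses the bound on $\nabla^3H_m$. The sum over $m$ of the square brackets is at most
\[
\sum_{c\in F}\Big(\sum_m\epsilon_m(c)+\sum_{m:\ 2^N\lambda_m\ge\norm{b-c}}\frac{\norm{b-c}}{\lambda_m}\Big)\le C .
\]
Together with \eqref{eq:H1}, this gives
\[
v(a)-v(b)=(a-b)\log(1/\rho)-(\nabla H(a)-\nabla H(b))+O(\rho).
\]
Take $w$ from Lemma~\ref{lem:finite} and put $u_F=w-v-\nabla H$. The logarithmic terms cancel. Hence $u_F$ is $C_0$-Lipschitz and bounded by $C_0$ on $F$, with $C_0$ independent of $F$. Moreover, $\nabla H+u_F=w-v$ is tangent. Now apply (T5) to $\mathcal K(a)=\{u:\norm u\le C_0,\ \nabla H(a)+u\in T_a\}$.
\end{proof}

\subsection{Step 3: making the correction a gradient}
The next lemma also fixes the gradient at one point, which is needed in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:gradient}
Let $b\in M^i$, and let $u:X\to\R^N$ be $\Lambda$-Lipschitz with
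\begin{align}
\norm{P_x^\perp u(x)}\le\Lambda\norm{x-b}\qquad\text{for all }x\in X^{i-1}\cup\{b\}. \label{eq:anchor}
\end{align}
Then there is $\psi\in C^1(\R^N)$ such that $\nabla\psi(b)=0$, $\Lip(\nabla\psi)\le C\Lambda$, and $u-\nabla\psi$ is tangent on $X$. The constant $C$ does not depend on $b$ or $u$.
\end{lemma}

\begin{proof}
Decompose every $M^j$ by (T2), and list all the pieces $A_1,\dots,A_s$ in order of nondecreasing $j$. Put $W_r=\{b\}\cup A_1\cup\dots\cup A_r$. We construct $\psi_r$ such that $\nabla\psi_r(b)=0$, $\Lip(\nabla\psi_r)\le C\Lambda$, and $u-\nabla\psi_r$ is tangent on $W_r$. By \eqref{eq:anchor}, we can start with $\psi_0=0$.

Suppose that $\psi_{r-1}$ is given and $A_r\subseteq M^j$. Then $X^{j-1}\subseteq W_{r-1}$ and $W_r\subseteq X^j\cup\{b\}$. Let $v=u-\nabla\psi_{r-1}$ and $\nu(x)=P_x^\perp v(x)$, so that $\nu=0$ on $W_{r-1}$.

We claim that $\nu$ is $C\Lambda$-Lipschitz on $X^j$. For $j=0$, we have $\nu=v$ there. For $j\ge1$, extend $v|_{X^{j-1}}$ to a tangent field $\tilde v$ by (T1), and put $p=v-\tilde v$. Then $p$ is $C\Lambda$-Lipschitz, $p=0$ on $X^{j-1}$, and $\nu(x)=P_x^\perp p(x)$. For $y\in M^j$ we get $\norm{\nu(y)}\le\norm{p(y)}\le C\Lambda R_y$, which settles the pairs with a point in $X^{j-1}$. For $x,y\in M^j$, \eqref{eq:angle} gives
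\[
\norm{\nu(x)-\nu(y)}\le\norm{p(x)-p(y)}+\norm{P_x-P_y}\,\norm{p(y)}\le C\Lambda\norm{x-y}.
\]
This proves the claim. If $b\notin X^j$, then $X^j\subseteq X^{i-1}$, so \eqref{eq:anchor} and $\nabla\psi_{r-1}(b)=0$ give $\norm{\nu(x)}\le C\Lambda\norm{x-b}$ on $X^j$. In all cases, $\nu$ is $C\Lambda$-Lipschitz on $W_r$.

Next we check that $|\inner{\nu(x)}{y-x}|\le C\Lambda\norm{x-y}^2$ on $W_r$. If $x$ or $y$ lies in $W_{r-1}$, then $\norm{\nu(x)}\le C\Lambda\norm{x-y}$, which suffices. Otherwise, join $x$ to $y$ by a path $\gamma$ in $A_r$ of length at most $C\norm{x-y}$, parameterized by arc length. Almost everywhere, $\gamma'$ is tangent to $M^j$ and hence orthogonal to $\nu(\gamma)$. Thus
\[
|\inner{\nu(x)}{y-x}|=\Big|\int\inner{\nu(x)-\nu(\gamma(t))}{\gamma'(t)}\,dt\Big|\le C\Lambda\norm{x-y}^2 .
\]
By (T6), there is $\chi$ with $\nabla\chi=\nu$ on $W_r$ and $\Lip(\nabla\chi)\le C\Lambda$. Set $\psi_r=\psi_{r-1}+\chi$. The number of steps is fixed, so $\psi=\psi_s$ has the required properties.
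\end{proof}

Take $u$ from Lemma~\ref{lem:select}, and apply Lemma~\ref{lem:gradient} to $u-u(b^*)$ at $b^*=(x^*,0)\in X^0$. Define
\[
\Phi(z)=H(z)+\psi(z)+\inner{u(b^*)}{z}.
\]

\begin{lemma}\label{lem:Phi}
The field $\nabla\Phi$ is tangent on $X$. For $b\in X$ and $0<\norm h\le1$, write $\mathcal D_b(h)=\Phi(b+h)-\Phi(b)-\inner{\nabla\Phi(b)}h$. Then
\begin{align}
P_b^\perp\nabla\Phi(b+h)&=\log(1/\norm h)\,P_b^\perp h+O(\norm h), \label{eq:G1}\\
\mathcal D_b(h)&\le\tfrac12\norm h^2\log(1/\norm h)+C\norm h^2, \label{eq:G2}\\
\mathcal D_b(h)&=\tfrac12\norm{P_b^\perp h}^2\log(1/\norm h)+O(\Lambda_b\norm h^2). \label{eq:G3}
\end{align}
\end{lemma}

\begin{proof}
We have $\nabla\Phi=(\nabla H+u)-(u-u(b^*)-\nabla\psi)$, a difference of tangent fields. Since $\nabla(\Phi-H)$ is Lipschitz, \eqref{eq:H1} and \eqref{eq:H2} hold with $\Phi$ in place of $H$.

As $P_b^\perp E_{m,b}(b)=0$, Lemma~\ref{lem:scales}(a) gives $P_b^\perp Q(b,\rho)=\log(1/\rho)P_b^\perp+O(1)$. Together with $P_b^\perp\nabla\Phi(b)=0$, this proves \eqref{eq:G1}. Part (b) gives $\norm{Q(b,\rho)}\le\log(1/\rho)+C$, which proves \eqref{eq:G2}. At most $C\Lambda_b$ scales exceed $c_1R_b$, so part (c) gives $Q(b,\rho)=\log(1/\rho)P_b^\perp+O(\Lambda_b)$, which proves \eqref{eq:G3}.
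\end{proof}

\subsection{Completing the proof}
Let $x\in\Ball(x^*,r_0)$, $0\le i\le n$ and $g\in\partial\ell_i(x)$. Put $a=(x,0)$, $b=(x,\ell_i(x))$ and $\nu=(-g,1)$. We claim that $\nu\perp T_b$.

If $\ell_i$ is differentiable at $x$ and $g=\nabla\ell_i(x)$, this holds because every vector of $T_b$ is the velocity of a curve in the graph of $\ell_i$. Next, suppose that $g=\lim\nabla\ell_i(x_s)$ with $x_s\to x$. The vector $(-\nabla\ell_i(x_s),1)$ is orthogonal to the range of $E_b(x_s,\ell_i(x_s))$, and these matrices tend to $P_b$. So the claim holds for such $g$, and it extends to their convex hull.

The case $i=0$ shows that vectors in $T_a$ have last coordinate zero. Hence every tangent field $v$ satisfies
\begin{align}
\inner{v(a)}{(g,0)}=-\inner{P_b^\perp v(a)}{\nu}=\inner{v(b)-v(a)}{\nu}. \label{eq:normal}
\end{align}
Define $V(x)=\Phi(x,0)-\Phi(b^*)$. If $\ell_i(x)>0$, the first equality in \eqref{eq:normal} and \eqref{eq:G1} with $h=a-b=(0,-\ell_i(x))$ give
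\[
\inner{\nabla V(x)}g=-\log\frac1{\ell_i(x)}\,\inner{a-b}{\nu}+O(\ell_i(x))=\omega(\ell_i(x))+O(\ell_i(x)).
\]
If $\ell_i(x)=0$, then $g=0$. This proves \eqref{eq:V2}. Inequality \eqref{eq:V3} is \eqref{eq:G2} at the point $(x,0)$. Finally, $T_{b^*}=\{0\}$, $\nabla\Phi(b^*)=0$ and $\Lambda_{b^*}=1$, so \eqref{eq:V1} is \eqref{eq:G3} at $b^*$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Constants may now also depend on $n$, $L$ and $\eta$. We first compare the full loss with the sampled losses. Suppose that the iterates of epoch $B$ lie in $U$, and that sample $i$ is used at time $k$ of this epoch. Since $\sqrt{\ell_i}$ is $\sqrt{L/2}$-Lipschitz on $U$ and $\eta L<2$,
\[
\sqrt{\ell_i(x_{nB})}\le\sqrt{\ell_i(x_k)}+\eta L\sum_{t=nB}^{k-1}\sqrt{\ell_{\xi_t}(x_t)}\le2\sqrt{nS_B}.
\]
Therefore
\begin{align}
f(x_{nB})\le4nS_B. \label{eq:full}
\end{align}

\subsection{An invariant neighborhood}
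Fix $x^*\in\Xs$ and keep the notation of Appendix~\ref{app:potential}. Let $r<r_0/3$ be small, $x\in\Ball(x^*,r)$ and $g\in\partial\ell_i(x)$. By \eqref{eq:basic}, $\ell_i(x)\le Lr^2/2$ and $x-\eta g\in\Ball(x^*,3r)$. Since $\omega$ is increasing on $[0,1/e]$,
\[
\tfrac14\omega(\norm{\eta g}^2)\le\tfrac14\omega(2L\eta^2\ell_i(x))=\tfrac12L\eta^2\omega(\ell_i(x))+O(\ell_i(x)).
\]
With \eqref{eq:V2} and \eqref{eq:V3}, this proves \eqref{eq:onestep}. Put $c=\frac\eta2(1-\frac{\eta L}2)>0$. For $r$ small enough, we conclude that
\begin{align}
V(x-\eta g)\le V(x)-c\,\omega(\ell_i(x))\le V(x)-c\,\ell_i(x)\qquad\text{on }\Ball(x^*,r). \label{eq:descent}
\end{align}
By \eqref{eq:V1}, we may also assume that $V(y)\ge\norm{y-x^*}^2$ on $\Ball(x^*,3r)$. It follows that every SGD step maps the open neighborhood
\[
\mathcal N(x^*):=\{x\in\Ball(x^*,r):V(x)<r^2\}
\]
into itself. If $x_{k_0}\in\mathcal N(x^*)$, then summing \eqref{eq:descent} gives
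\begin{align}
\sum_{k\ge k_0}\ell_{\xi_k}(x_k)\le r^2/c. \label{eq:sum}
\end{align}

\subsection{A bound on the remaining displacement}
The next lemma rules out a slow drift along the set of minimizers.

\begin{lemma}\label{lem:stay}
There are $C,\gamma>0$ such that every SGD path with $x_k\in\mathcal N(x^*)$ satisfies $\norm{x_t-x_k}\le C\dist(x_k,\Xs)^\gamma$ for all $t\ge k$.
\end{lemma}

\begin{proof}
Let $s=\dist(x_k,\Xs)$ and $z_t=(x_t,0)\in X$. Let $q\ge2$ be a large number to be fixed below, and put $\gamma=q^{-d}$. If $s=0$, the path is constant from time $k$ on. If $s$ is bounded below, the claim holds because $\mathcal N(x^*)$ is bounded and invariant. So it suffices to prove that $\norm{x_t-x_k}\le3s^\gamma$ when $s>0$ is smaller than a threshold depending on $q$. In the rest of the proof, the constants $C$ do not depend on $q$.

\emph{Choice of a base point.} Put $s_j=s^{q^{j-d}}$ for $0\le j\le d$. Let $j$ be the least index with $\delta_j(z_k)\le s_j$; it exists because $\delta_d(z_k)=0$. Let $b\in X^j$ be nearest to $z_k$, and write $\sigma=s_j$ and $\mu=\log(1/\sigma)$. Then $s\le\sigma\le s^\gamma$ and $\norm{z_k-b}\le\sigma$. If $j\ge1$, minimality gives $\delta_{j-1}(b)\ge\sigma^{1/q}-\sigma$. For small $s$, we thus have in all cases
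\begin{align}
b\in M^j,\qquad R_b\ge\tfrac12\sigma^{1/q}\ge5\mu\sigma,\qquad\Lambda_b\le2\mu/q. \label{eq:base}
\end{align}
We show that $\norm{z_t-b}\le2\sigma$ for all $t\ge k$, which implies the lemma.

Suppose not, and let $t>k$ be the first time with $\norm{z_t-b}>2\sigma$. For $k\le l<t$ we have $\dist(x_l,\Xs)\le4\sigma$. By \eqref{eq:basic},
\begin{align}
\ell_{\xi_l}(x_l)\le8L\sigma^2\le\sigma,\qquad\norm{x_{l+1}-x_l}\le8\sigma. \label{eq:small}
\end{align}
Thus $h=z_t-b$ satisfies $2\sigma<\norm h\le10\sigma$.

\emph{A tilted potential.} Let $\tau=\frac\mu2P_bh$, so that $\norm\tau\le R_b$ by \eqref{eq:base}. Consider the constant field $u=\nabla\Phi(b)-\tau\in T_b$. For $x\in X^{j-1}$ we have $R_b\le\norm{x-b}\le1$, and \eqref{eq:G1} at the point $x$ gives
\[
\norm{P_x^\perp u}\le\norm{x-b}\Big(\log\frac1{\norm{x-b}}+C\Big)+R_b\le C\Lambda_b\norm{x-b}.
\]
Take $\psi$ from Lemma~\ref{lem:gradient}, and set $\varphi(z)=\inner uz-\psi(z)$ and $\Psi=\Phi-\varphi$. Then $\nabla\varphi$ is tangent and $C\Lambda_b$-Lipschitz, and $\nabla\Psi(b)=\tau$.

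\emph{The tilted potential does not increase.} Let $k\le l<t$. By \eqref{eq:normal}, $|\inner{\nabla\varphi(z_l)}{(g_l,0)}|\le C\Lambda_b\ell_{\xi_l}(x_l)$. Since also $\norm{g_l}^2\le2L\ell_{\xi_l}(x_l)$, Taylor's formula gives $|\varphi(z_{l+1})-\varphi(z_l)|\le C\Lambda_b\ell_{\xi_l}(x_l)$. Combining this with \eqref{eq:descent}, \eqref{eq:base} and \eqref{eq:small}, we obtain
\begin{align}
\Psi(z_{l+1})-\Psi(z_l)\le-\mu\,(c-C/q)\,\ell_{\xi_l}(x_l). \label{eq:down}
\end{align}

\emph{The tilted potential is larger at the exit point.} By \eqref{eq:G3}, for $0<\norm{h'}\le1$,
\[
\Psi(b+h')-\Psi(b)=\inner\tau{h'}+\tfrac12\norm{P_b^\perp h'}^2\log(1/\norm{h'})+O(\Lambda_b\norm{h'}^2).
\]
For $h'=h$, we use $\inner\tau h=\frac\mu2\norm{P_bh}^2$ and $\log(1/\norm h)=\mu+O(1)$. For $h'=z_k-b$, we use $\norm{h'}\le\sigma$ and the fact that $\rho^2\log(1/\rho)$ increases near $0$. This yields
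\begin{align*}
\Psi(z_t)-\Psi(b)&\ge\tfrac\mu2\norm h^2-C\Lambda_b\sigma^2,\\
\Psi(z_k)-\Psi(b)&\le\tfrac\mu2\big(\norm h\sigma+\sigma^2\big)+C\Lambda_b\sigma^2,
\end{align*}
where the second bound is trivial if $z_k=b$. Since $\norm h>2\sigma$, we have $\norm h^2-\norm h\sigma-\sigma^2\ge\sigma^2$. Hence
\begin{align}
\Psi(z_t)-\Psi(z_k)\ge\mu\sigma^2\big(\tfrac12-C/q\big). \label{eq:up}
\end{align}
Fix $q$ so large that the brackets in \eqref{eq:down} and \eqref{eq:up} are positive. Summing \eqref{eq:down} over $k\le l<t$ then contradicts \eqref{eq:up}.
\end{proof}

\subsection{Convergence and rate}
The function $f$ is continuous and subanalytic on the closure of $\Ball(x^*,r_0)$. By the \L ojasiewicz inequality \cite[Theorem 6.4]{BM}, there is $\theta>0$ such that $\dist(x,\Xs)\le Cf(x)^\theta$ on this ball. With $\alpha=\gamma\theta$, Lemma~\ref{lem:stay} becomes
\begin{align}
\norm{x_t-x_k}\le Cf(x_k)^\alpha\qquad\text{whenever }x_k\in\mathcal N(x^*)\text{ and }t\ge k. \label{eq:holder}
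\end{align}
Let $x_{k_0}\in\mathcal N(x^*)$ and $k\ge k_0+3n$. There are at least $(k-k_0)/(3n)$ complete epochs between the times $k_0$ and $k$. By \eqref{eq:sum} and \eqref{eq:full}, one of them satisfies $f(x_{nB})\le C/(k-k_0)$. Applying \eqref{eq:holder} at time $nB$ gives
\[
\norm{x_t-x_k}\le\norm{x_t-x_{nB}}+\norm{x_k-x_{nB}}\le C(k-k_0)^{-\alpha}\qquad\text{for all }t\ge k.
\]
After enlarging $C$, this also holds for $k_0<k<k_0+3n$. So the path is Cauchy and converges at the stated rate. Its limit lies in the closure of $\Ball(x^*,r)$, hence in $U$. It lies in $\Xs$ because $f(x_{nB})\le4nS_B\to0$.

Finally, cover the compact set $K\cap\Xs$ by finitely many neighborhoods $\mathcal N(x^*)$. The uncovered part of $K$ is compact and contains no zero of $f$, so $f>\epsilon_0$ on it for some $\epsilon_0\in(0,1]$. Every $x_{k_0}\in K$ with $f(x_{k_0})\le\epsilon_0$ therefore lies in one of these neighborhoods. Taking the smallest $\alpha$ and the largest $C$ among them completes the proof. \qed

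\section{Proof of Theorem \ref{thm:star}}
For each epoch $B$ of the block, expanding the squares and using \eqref{eq:epoch} and Assumption~\ref{as:basic} gives
\begin{align*}
\norm{x_{n(B+1)}-x^*}^2&=\norm{x_{nB}-x^*}^2-\sum_{k=nB}^{nB+n-1}\Big(2\eta\inner{g_k}{x_k-x^*}-\eta^2\norm{g_k}^2\Big)\\
&\le\norm{x_{nB}-x^*}^2-2\eta(1-\eta L)S_B .
\end{align*}
Thus all these epochs start in $K$, and their values $S_B$ sum to at most $D^2/(2\eta(1-\eta L))$. By \eqref{eq:full}, one of them satisfies
\[
f(x_{nB})\le\frac{2nD^2}{\eta(1-\eta L)B_0}\le\epsilon_0 .
\]
Apply Theorem~\ref{thm:main} with $k_0=nB$. \qed

\section{Proof of Proposition \ref{prop:sharp}}
In all three examples the $n$ losses equal one function $\ell$, so the permutations play no role.

For item 1, take $\ell(x)=\frac L2x^2$ on $\R$. With $\eta=2/L$ we get $x_{k+1}=-x_k$.

For item 2, take $\ell(x)=x^{p+2}$ on $U=(-1,1)$ with $p\ge2$ even, and a small $x_0>0$. Then $x_{k+1}=x_k(1-\eta(p+2)x_k^p)$ decreases to $0$, and $x_{k+1}^{-p}-x_k^{-p}\to\eta p(p+2)$. Hence $x_k$ is of exact order $k^{-1/p}$, and $p$ can be arbitrarily large.

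For item 3, use polar coordinates $(r,\theta)$ with $r>1$ and $\theta\in\R$, and put $u=1/(r-1)$. The spiral strip $\{\theta>10,\ |\theta-u|<2\}$ maps injectively into the plane, because $4<2\pi$. On this strip define
\[
\ell=e^{-\theta^3}\big(1+(\theta-u)^2\big)\,\chi_1(\theta)\,\chi_2(\theta-u),
\]
and set $\ell=0$ elsewhere. Here $\chi_1,\chi_2$ are smooth with values in $[0,1]$. The function $\chi_1$ vanishes on $(-\infty,11]$ and equals $1$ on $[12,\infty)$, while $\chi_2$ is supported in $[-\frac32,\frac32]$ and equals $1$ on $[-1,1]$.

Every Cartesian derivative of $\ell$ is bounded by a polynomial in $\theta$ times $e^{-\theta^3}$. So $\ell$ is $C^\infty$ across the unit circle and has bounded Hessian. To make the zero set bounded, add a smooth nonnegative function with bounded Hessian that vanishes exactly on $\{\norm x\le2\}$.

Let $\sigma=u^2(\theta-u)$ and $\mathcal R=\{u\ge u_0,\ 1\le\sigma\le2\}$, with $u_0$ large. Below, $o(1)$ refers to $u\to\infty$ and is uniform on $\mathcal R$. On $\mathcal R$,
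\[
\partial_r\ell=2\sigma e^{-\theta^3},\qquad\partial_\theta\ell=-(3+o(1))u^2e^{-\theta^3}.
\]
In particular, $\inner{\nabla\ell(x)}x=r\,\partial_r\ell\ge2e^{-\theta^3}\ge\ell(x)$ on $\mathcal R$.

A gradient step from $\mathcal R$ has length $O(u^2e^{-\theta^3})$. The second Cartesian derivatives of $u,\theta,\sigma$ grow polynomially in $u$, so the second-order terms are negligible. The step therefore changes these quantities by
\begin{gather*}
\Delta u=\eta u^2e^{-\theta^3}(2\sigma+o(1)),\qquad
\Delta\theta=\eta u^2e^{-\theta^3}(3+o(1)),\\
\Delta\sigma=\eta u^4e^{-\theta^3}(3-2\sigma+o(1)).
\end{gather*}
For large $u_0$ we have $\Delta u>0$ and $|\Delta\sigma|\le\frac14$. Moreover, $\Delta\sigma>0$ when $\sigma\le\frac54$, and $\Delta\sigma<0$ when $\sigma\ge\frac74$. Thus $\mathcal R$ is invariant.

The increment $\Delta u$ is bounded below by a positive constant wherever $u$ is bounded. So along a path started in $\mathcal R$ we have $u_k\to\infty$. Consequently $\ell(x_k)\to0$, $r_k\to1$, and $\theta_k\to\infty$ with increments tending to zero. Every point of the unit circle is then a limit point of the path. \qed

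\end{document}
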